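# The Price of Adaptive Drift in Supervised Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data distributions often change slowly, and in response to the data already collected. The existing bound for supervised gradual domain adaptation pays for this dependence with sequential Rademacher complexity, which ignores how slowly the domains move. We ask how much of this term survives when the drift is gradual. Consider Lipschitz losses of pseudo-dimension $d$, and $T$ domains with $n\ge d$ samples each, chosen adaptively with steps of size $\Delta$ in the $W_p$ distance. We show that the worst-case uniform deviation between empirical and average risk has order
$$
\sqrt{\frac{d}{nT}}+\sqrt{\frac{d\Lambda\Delta}{n}},\qquad \Lambda=\min\Big\{\frac{p}{p-1},\ \log\Big(e+\frac1\Delta\Big)\Big\},
$$
truncated at one. Our upper and lower bounds match up to universal constants whenever $d\ge\max\{2,\Lambda\}$, and extend to $n<d$. The second term is absent for independent data and does not decrease with the number of domains. Its logarithm appears at $p=1$ and at no fixed $p>1$. For $p=1$ and smaller $d$, we determine the rate up to a power of $\log\log(1/\Delta)$. Empirical risk minimization pays the second term even when every classifier has the same risk on all domains.

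## 1 Introduction

A deployed model usually sees data whose distribution changes a little from one period to the next. The change may also depend on earlier data, for example when users respond to a recommender trained on their history. Supervised gradual domain adaptation models such data as a sequence of labeled domains, with consecutive domains close in Wasserstein distance.

Dong, Zhou, Wang and Zhao (2022) gave a learning bound for this setting that allows dependence across time. It has two main ingredients. A discrepancy measures how far the target risk is from the average risk along the trajectory. A sequential Rademacher complexity measures how far the empirical risk is from that average. Gradualness is used only for the first ingredient. The second is the complexity of an environment that may jump anywhere in one step, and it fails to decay even for threshold classifiers.

We ask what the second ingredient should be when the environment is adaptive but slow. For a stationary environment the answer is the classical $\sqrt{d/(nT)}$. For an unrestricted one, finite dimension gives no convergence as $T$ grows. A slow environment can still travel arbitrarily far over a long horizon, so neither answer applies.

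We show that adaptivity adds a term $\sqrt{d\Lambda\Delta/n}$, and that this term is sharp when $d\ge\max\{2,\Lambda\}$. For every fixed $p>1$, the factor $\Lambda$ is a constant. For $W_1$ or total variation drift it is logarithmic, because the environment can exploit sampling noise on many time scales with the same moving mass. Doing so uses up dimension, and we prove that the logarithm largely disappears when $d$ is small.

The upper bound rests on the fact that most of a slowly moving distribution is known long before it is sampled. We split each loss into increments according to how early their law is known, and spread each increment over its waiting time. This reduces the sequential problem to empirical processes of independent variables, with no sequential covering numbers.

## 2 Related Work

**Gradual domain adaptation.** Kumar, Ma and Liang (2020) analyzed self-training under $W_\infty$ drift, and Wang, Li and Zhao (2022) improved the dependence on the horizon. Our setting is the supervised one of Dong et al. (2022), whose analysis builds on the discrepancy bounds of Kuznetsov and Mohri (2020). Learning from independent drifting samples was studied by Bartlett (1992), Barve and Long (1997), Mohri and Muñoz Medina (2012), and Mazzetto and Upfal (2023). Under independence, drift does not affect the classical bound on the deviation studied here. Zaichyk (2025) allows feedback, but evaluates one predictable sequence of predictors rather than a whole class.

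**Learning against constrained adversaries.** Without constraints, uniform martingale laws are governed by sequential complexities (Rakhlin, Sridharan and Tewari, 2015; see also Alon et al., 2021). Rakhlin, Sridharan and Tewari (2011) introduced a general framework for constrained adversaries. Rates in terms of VC dimension are known for smoothed adversaries and their generalizations (Haghtalab, Roughgarden and Shetty, 2021; Block et al., 2022; Blanchard, Shetty and Rakhlin, 2026). A Wasserstein-gradual process need not be smooth with respect to any fixed measure.

The closest results concern abrupt changes. If the conditional law takes at most $K$ values, Wu, Grama and Szpankowski (2023) prove regret $O(\sqrt{KdT\log T})$ for a range of $K$, and a lower bound $\Omega(\sqrt{KdT})$. Aberlé, Quinn and Saday (2026) characterize the realizable problem with boundedly many changes, up to a logarithm. Substituting $K=T\Delta$ suggests an average rate $\sqrt{d\Delta}$. However, a gradual process may use a new law in every round, and Theorem 2 shows that this guess is too small for $p=1$. The one-scale case of our construction follows the idea in these works of descending a mistake tree once per epoch.

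Our proofs also borrow the telescoping of multilevel Monte Carlo (Giles, 2008), fractional covers for dependent sums (Janson, 2004), and the halving argument (Littlestone, 1988).

## 3 Preliminaries

Let $(\mathcal Z,\mathrm{dist})$ be a Polish metric space of labeled examples. We also allow a standard Borel space with the discrete metric, for which $W_1$ is total variation distance. For $1\le p\le\infty$, let $W_p(P,Q)$ be the infimum of $\|\mathrm{dist}(Z,Z')\|_{L^p}$ over couplings of $P$ and $Q$. We write $Pf=\int f\,dP$. The letters $C,c$ denote positive universal constants.

**Definition 3.1 (Adaptive domain sequence).** Let $(\mathcal G_t)$ be a filtration. Each domain $P_t$ is a $\mathcal G_{t-1}$-measurable probability measure on $\mathcal Z$. The samples $Z_{t,1},\dots,Z_{t,n}$ are $\mathcal G_t$-measurable and, given $\mathcal G_{t-1}$, are i.i.d. with law $P_t$.

**Assumption 3.1.** For some $0<\Delta\le1$, almost surely $W_p(P_t,P_{t+1})\le\Delta$ for all $t$.

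The assumption constrains conditional laws. This is the form in which Dong et al. use gradualness when they bound the discrepancy.

**Assumption 3.2.** The loss class $\mathcal F$ is a countable class of $1$-Lipschitz functions from $\mathcal Z$ to $[0,1]$, with pseudo-dimension at most $d\ge1$. That is, the sets $\{(z,w):w<f(z)\}$ have VC dimension at most $d$.

Countability only serves to avoid measurability questions. For a $\rho$-Lipschitz loss with values in $[0,M]$, replace $\Delta$ by $\rho\Delta/M$ and multiply the bounds by $M$.

**Definition 3.2 (Uniform deviation).**
$$
\Phi_T=\sup_{f\in\mathcal F}\Big|\frac1{nT}\sum_{t=1}^T\sum_{j=1}^n\big(f(Z_{t,j})-P_tf\big)\Big|.
$$

This is the quantity that sequential Rademacher complexity is used to control. Our rates involve
$$
L=\log\Big(e+\frac{\min\{1,n/d\}}{\Delta}\Big),\qquad \Lambda=\min\Big\{\frac p{p-1},\,L\Big\},
$$
where $p/(p-1)$ equals $\infty$ at $p=1$ and $1$ at $p=\infty$.

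## 4 Theoretical Results

We state the upper bound, the lower bound, and a refinement for small dimension. Complete proofs are in the appendix.

**Theorem 1.** Under Assumptions 3.1 and 3.2,
$$
\mathbb E\,\Phi_T\le C\Big(\sqrt{\frac d{nT}}+\sqrt{\frac{d\Lambda\Delta}{n}}\Big).
$$
With probability at least $1-\delta$, the same bound holds for $\Phi_T$ with $d$ replaced by $d+\log(1/\delta)$ and $\Lambda$ unchanged.

**Theorem 2.** Let $d\ge2$, $n,T\ge1$, $p\in[1,\infty]$ and $0<\Delta\le1$. There are a finite class of predictors on a Euclidean space, with loss $(1-yh(x))/2$ for $y\in\{\pm1\}$, and an adaptive domain sequence with the following properties. Assumptions 3.1 and 3.2 hold, $P_tf=1/2$ for all $t$ and $f$, and
$$
\mathbb E\,\Phi_T\ge c\min\Big\{1,\ \sqrt{\frac d{nT}}+\sqrt{\frac{d\min\{d,\Lambda\}\,\Delta}{n}}\Big\}.
$$
The bound for $p=1$ also holds for binary classifiers with the zero-one loss under total variation drift.

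**Theorem 3.** Under Assumptions 3.1 and 3.2,
$$
\mathbb E\,\Phi_T\le C\Big(\sqrt{\frac d{nT}}+d\,(\log(eL))^{3/2}\sqrt{\frac{\Delta}{n}}\Big).
$$

**Remark 4.1.** Let $d\ge2$ and disregard truncation at one. The worst-case term added by adaptivity is as follows.

| Regime | Added term | Precision |
|---|---|---|
| $p\ge2$ | $\sqrt{d\Delta/n}$ | universal constants |
| $1<p<2$, $d\ge\Lambda$ | $\sqrt{d\Delta\min\{1/(p-1),L\}/n}$ | universal constants |
| $p=1$, $d\ge L$ | $\sqrt{d\Delta L/n}$ | universal constants |
| $p=1$, $d<L$ | $d\sqrt{\Delta/n}$ | factor $(\log(eL))^{3/2}$ |

For fixed $p>1$ and every $d\ge2$, the term is $\sqrt{d\Delta/n}$ up to constants depending on $p$. Theorem 3 shows that the restriction $d\ge L$ in the third row cannot simply be dropped.

**Remark 4.2.** The upper bounds do not depend on the ambient dimension. The Euclidean example in Theorem 2 has an ambient dimension that grows with $T$. Some such feature is necessary, since a Lipschitz class on a fixed compact set is totally bounded in the supremum norm, so its deviation eventually tends to zero.

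**Comparison with sequential Rademacher bounds.** The complexity term of Kuznetsov and Mohri (2020) and Dong et al. (2022) does not depend on $\Delta$. It stays bounded away from zero for every binary class of infinite Littlestone dimension. Theorem 1 needs only finite pseudo-dimension, and it recovers the classical rate as $\Delta\to0$.

**Comparison with blocking.** A standard approach to dependence is to compare blocks of data with independent samples (Yu, 1994). Freezing the domain on windows of length $m$ gives a bound of order $\sqrt{d/(nm)}+m\Delta$, which is at best $(d\Delta/n)^{1/3}$. Since $\Lambda\le\log(e+n/(d\Delta))$, Theorem 1 improves the exponent from $1/3$ to the optimal $1/2$.

*Proof Sketch.* Using optimal couplings, we extend each sample backward in time to a path through the earlier domains. We then telescope its loss over lags $2^k$. The law of the $k$-th increment is known about $2^k$ rounds before the sample is drawn. Bounding each $k$ separately would cost a factor $L$ at $p=1$. The following observation reduces this to $\sqrt L$.

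**Lemma 4.1.** Let $(G_A)$ be finitely many real functions on $\mathcal F$, each attached to a finite nonempty set $A\subset\mathbb Z$. Then
$$
\sup_f\Big|\sum_AG_A(f)\Big|\le\sum_{u\in\mathbb Z}\sup_f\Big|\sum_{A\ni u}\frac{G_A(f)}{|A|}\Big|.
$$

The lemma holds because $\sum_AG_A=\sum_u\sum_{A\ni u}G_A/|A|$. We let $A$ be a set of rounds in which the law of an increment is already known but its sample has not been drawn. Given the past of round $u$, the inner sum is then an empirical process of independent variables. For $p\le3/2$, level $k$ contributes about $n\Delta(2^k\Delta)^{p-1}$ to its variance. These contributions sum to $O(n\Delta\Lambda)$, and the dimension is paid only once.

For Theorem 2, the environment builds a hypothesis by dynamic programming on a binary tree of time intervals. Each level fits a separate part of the label noise. Decisions that have been made are encoded in the locations of later points, so only the pending decisions count toward the VC dimension. For Theorem 3, a halving argument shows that a hypothesis can differ from a predictable one on only a few levels. $\square$

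## 5 Insights for Practice

Let the target be $P_{T+1}$, and let
$$
\mathrm{disc}_T=\sup_{f\in\mathcal F}\Big|P_{T+1}f-\frac1T\sum_{t=1}^TP_tf\Big|.
$$
Let $\hat f$ be any minimizer of the empirical risk on all $nT$ samples.

**Corollary 5.1.**

(a) Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$,
$$
P_{T+1}\hat f-\inf_{f\in\mathcal F}P_{T+1}f\le2\,\mathrm{disc}_T+C\sqrt{\frac{d+\log(1/\delta)}{n}\Big(\frac1T+\Lambda\Delta\Big)}.
$$

(b) Fix $d\ge3$, $n$, $p$ and $\Delta$. For all sufficiently large $T$, there is an instance satisfying both assumptions in which $P_tf$ does not depend on $t$ for any $f$. In this instance, with probability at least $0.9$, every empirical risk minimizer has excess target risk at least $c\min\{1,\sqrt{d\min\{d,\Lambda\}\Delta/n}\}$.

**A second limit on the horizon.** Dong et al. observe that long trajectories can hurt because the discrepancy grows. Corollary 5.1 identifies a limit that remains at zero discrepancy. For $d\ge\max\{3,\Lambda\}$, pooling more than about $1/(\Lambda\Delta)$ domains does not improve the worst-case order of the excess risk. Collecting more samples per domain does.

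**When the bound matters.** If the discrepancy is as large as $T\Delta$, it dominates the new term on long horizons. The new term matters when the domains travel far while the risks stay stable, as with a drifting nuisance feature or a recurring environment. Part (b) concerns empirical risk minimization, and we do not claim it for all learners.

## 6 Conclusion

We determined how the cost of dependence in supervised gradual domain adaptation scales with the speed of the drift. The cost is a square-root term that persists over arbitrarily long horizons, with an additional logarithm at the critical exponent $p=1$. Our bounds match up to universal constants for $d\ge\max\{2,\Lambda\}$. The exact order for smaller $d$ remains open, and at $p=1$ the remaining gap is a power of $\log L$.

## References

- C. Aberlé, E. Quinn, A. Saday. Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.
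- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
- P. Bartlett. Learning with a slowly changing distribution. COLT, 1992.
- R. Barve, P. Long. On the complexity of learning from drifting distributions. Information and Computation, 1997.
- M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
- A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
- V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. Annals of Statistics, 2014.
- J. Dong, S. Zhou, B. Wang, H. Zhao. Algorithms and theory for supervised gradual domain adaptation. arXiv:2204.11644, 2022.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
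- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.
- D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete and Computational Geometry, 1987.
- S. Janson. Large deviations for sums of partly dependent random variables. Random Structures and Algorithms, 2004.
- A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. ICML, 2020.
- V. Kuznetsov, M. Mohri. Discrepancy-based theory and algorithms for forecasting non-stationary time series. Annals of Mathematics and Artificial Intelligence, 2020.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. NeurIPS, 2023.
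- M. Mohri, A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. ALT, 2012.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. NeurIPS, 2011.
- A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probability Theory and Related Fields, 2015.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- H. Wang, B. Li, H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. ICML, 2022.
- C. Wu, A. Grama, W. Szpankowski. Online learning in dynamically changing environments. COLT, 2023.
- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. Annals of Probability, 1994.
- S. Zaichyk. Learning under distributional drift: Prequential reproducibility as an intrinsic statistical resource. arXiv:2512.13506, 2025.

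## Appendix A. Proof of Theorem 1

We use three standard facts.

**(T1)** For every probability measure $\nu$ and $0<\eta\le1$, the class $\mathcal F$ has an $\eta$-cover in $L^1(\nu)$ of size at most $e(d+1)(2e/\eta)^d$ (Haussler, 1995).

**(T2)** Suppose that $\Theta\subset\mathbb R^m$ lies in the centered Euclidean ball of radius $\sqrt V$. Suppose also that for every $0<\eta\le1$, it has an $\eta\sqrt V$-cover of log-size $O(d\log(e/\eta))$. Then, for independent signs $\epsilon_i$ and $q\ge2$,
$$
\Big\|\sup_{\theta\in\Theta}\Big|\sum_i\epsilon_i\theta_i\Big|\Big\|_q\le C\sqrt{(d+q)V}.
$$
This is Dudley's bound combined with concentration of Rademacher processes (Ledoux and Talagrand, 1991, Chapters 4 and 11).

**(T3)** Let $X_i\in[0,b]$ be adapted variables whose conditional means sum to at most $a$. Then $\|\sum_iX_i\|_q\le C(a+qb)$ for $q\ge1$. Indeed, $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E\exp(\sum_iX_i/b)\le e^{2a/b}$.

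### A.1 Backward paths

In Appendices A and C we number the domains $0,\dots,T-1$. We put $P_t=P_0$ and $\mathcal G_t=\mathcal G_{-1}$ for $t<0$. Let $\kappa=\min\{p,3/2\}$.

Choose an optimal $W_\kappa$ coupling of $P_{t-1}$ and $P_t$ as a measurable function of this pair (Villani, 2009, Corollary 5.22). For the discrete metric, use the maximal coupling. Let $Q_t$ be the law of the Markov chain $(U(t'))_{t'\le t}$ whose consecutive pairs have these couplings as their laws.

The measure $Q_t$ is $\mathcal G_{t-1}$-measurable, and its restriction to times at most $u\le t$ is $Q_u$. Under $Q_t$, Minkowski's inequality gives
$$
\|\mathrm{dist}(U(t'),U(t''))\|_{L^\kappa}\le|t'-t''|\Delta. \tag{1}
$$

Using fresh independent randomness, extend each sample $i=(t,j)$ to a path $U_i$ with $U_i(t)=Z_{t,j}$, drawn from $Q_t$ conditioned on this endpoint. Add that randomness to the filtration at time $t$. Given $\mathcal G_{t-1}$, the $n$ paths of round $t$ are then i.i.d. with law $Q_t$. We obtain the following property.

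**(I)** Given $\mathcal G_{u-1}$, the paths of all samples from rounds $t\ge u$, cut at time $u$, are i.i.d. with law $Q_u$.

To see this, note that given $\mathcal G_{t-1}$, the cut paths of round $t$ have law $Q_u^{\otimes n}$. This law is $\mathcal G_{u-1}$-measurable, so (I) follows by successive conditioning.

### A.2 Decomposition over time scales

Fix integers $0\le k_0\le K$ with $2^K\le T$. An *interval of level $k$* is a set of integers $A=((a-1)2^k,\,a2^k]$ with $a\in\mathbb Z$. Its *block* is
$$
B(A)=[a2^k,(a+1)2^k)\cap[0,T).
$$
Intervals of different levels are nested or disjoint. Let $A_k(u)$ be the level-$k$ interval containing $u$. For $t\in B(A)$, put $\sigma_k(t)=\min A=(\lfloor t/2^k\rfloor-1)2^k+1$.

Then $\sigma_0(t)=t$ and $0<\sigma_k(t)-\sigma_{k+1}(t)\le2^{k+1}$. Both $\sigma_k$ and $\sigma_{k+1}$ are constant on each level-$k$ block. Moreover,
$$
\sigma_k(t)\le u\le t\quad\text{and}\quad t-u\le2^{k+1}-2\qquad\text{for }u\in A,\ t\in B(A). \tag{2}
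$$

For a sample $i=(t,j)$ and $k<K$, let $z=U_i(\sigma_k(t))$ and $z'=U_i(\sigma_{k+1}(t))$, and define
$$
\partial_kf(i)=f(z)-f(z'),\qquad r_k(i)=\min\{1,\mathrm{dist}(z,z')\}.
$$
At the top level, let $\partial_Kf(i)=f(U_i(\sigma_K(t)))$ and $r_K(i)=1$. In all cases, $|\partial_kf(i)|\le r_k(i)$ for $f\in\mathcal F$. For $A$ of level $k$, set
$$
G_A(f)=\sum_{i=(t,j):\,t\in B(A)}\big(\partial_kf(i)-\mathbb E[\partial_kf(i)\mid\mathcal G_{t-1}]\big).
$$
By (2) and (I), the centering is unchanged if we condition on $\mathcal G_{u-1}$ for any $u\in A$. Telescoping gives
$$
\sum_{t,j}\big(f(Z_{t,j})-P_tf\big)=R(f)+\sum_{k=k_0}^K\ \sum_{A\text{ of level }k}G_A(f), \tag{3}
$$
where $R(f)$ is the conditionally centered sum of $f(Z_{t,j})-f(U_i(\sigma_{k_0}(t)))$.

Define $H_u(f)=\sum_{k=k_0}^K2^{-k}G_{A_k(u)}(f)$. It vanishes unless $-2^K<u<T$, which leaves at most $2T$ values of $u$.

**Lemma A.1.** For $q\ge2$,
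$$
\Big\|\sup_f|H_u(f)|\Big\|_q\le C\sqrt{d+q}\,\big(\sqrt{n\Gamma}+\sqrt q\,2^{-k_0}\big),\qquad \Gamma=2^{-K}+\sum_{k=k_0}^{K-1}2^{-k}(2^k\Delta)^\kappa.
$$

*Proof.* Condition on $\mathcal G_{u-1}$. For $i=(t,j)$ with $t\ge u$, let $\mathcal K_i$ be the set of $k\in[k_0,K]$ with $t\in B(A_k(u))$, and let
$$
\phi_i(f)=\sum_{k\in\mathcal K_i}2^{-k}\partial_kf(i).
$$
By (2) and (I), the processes $\phi_i$ are independent, and $H_u=\sum_i(\phi_i-\mathbb E\phi_i)$.

Put $a_i=\max\{t-u+1,2^{k_0}\}$ and $w_{ik}=5a_i^{-1/2}2^{-3k/2}$. Every $k\in\mathcal K_i$ has $2^{k+1}\ge a_i$, so $\sum_{k\in\mathcal K_i}2^{-k/2}\le5a_i^{-1/2}$. The Cauchy–Schwarz inequality gives, for all real $x_k$,
$$
\Big(\sum_{k\in\mathcal K_i}2^{-k}x_k\Big)^2\le\sum_{k\in\mathcal K_i}w_{ik}x_k^2. \tag{4}
$$
We also have
$$
\sum_{i:\,k\in\mathcal K_i}w_{ik}\le5n2^{-3k/2}\sum_{a=1}^{2^{k+1}}a^{-1/2}\le15n2^{-k},\qquad \sum_{k\in\mathcal K_i}w_{ik}\le8\cdot4^{-k_0}. \tag{5}
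$$
Let $V=\sum_i\sum_{k\in\mathcal K_i}w_{ik}r_k(i)^\kappa$. By (1) and (5), $\mathbb EV\le Cn\Gamma$. By (5) and (T3),
$$
\|V\|_{q/2}\le C(n\Gamma+q4^{-k_0}). \tag{6}
$$

Now fix the paths, and assume $V>0$, since otherwise all $\phi_i$ vanish. By (4), $\sum_i\phi_i(f)^2\le V$.

Let $\psi=f-f'$ with $f,f'\in\mathcal F$. For an increment with endpoints $z,z'$, put $\bar\psi=(|\psi(z)|+|\psi(z')|)/2\le1$. At level $K$, take $z'=z$ in this definition. Then $|\partial_k\psi|\le2\min\{r_k,\bar\psi\}$, and hence
$$
(\partial_k\psi)^2\le4r_k^\kappa\,\bar\psi^{\,2-\kappa}\le4r_k^\kappa\,\bar\psi^{\,1/2}.
$$
Let $\nu$ be the probability measure that places mass $w_{ik}r_k(i)^\kappa/(2V)$ on each endpoint of each increment. By (4) and Jensen's inequality,
$$
\sum_i\big(\phi_i(f)-\phi_i(f')\big)^2\le4V\,\|f-f'\|_{L^1(\nu)}^{1/2}.
$$
By (T1), the set of vectors $(\phi_i(f))_i$ therefore satisfies the hypothesis of (T2). Symmetrization yields
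$$
\Big\|\sup_f|H_u(f)|\Big\|_q\le C\sqrt{d+q}\,\|V\|_{q/2}^{1/2},
$$
and (6) completes the proof. $\square$

### A.3 Choice of scales

Let $d_q=d+q$ and $\mathcal R=\sqrt{d_q/(nT)}+\sqrt{d_q\Lambda\Delta/n}$. We show that $\|\Phi_T\|_q\le C\mathcal R$. Since $\Phi_T\le1$, we may assume $\mathcal R\le1$. Choose
$$
K=\big\lfloor\log_2\min\{T,1/\Delta\}\big\rfloor,\qquad k_0=\min\Big\{K,\ \Big\lfloor\log_2\max\big\{1,\sqrt{d_q/(n\Delta)}\big\}\Big\rfloor\Big\}.
$$

If $k_0<K$, then
$$
2^{-k_0}\le2\sqrt{n\Delta/d_q},\qquad 2^{K-k_0}\le2\min\big\{1/\Delta,\sqrt{n/(d\Delta)}\big\}\le2e^L. \tag{7}
$$
Thus $K-k_0\le CL$ in all cases. Since $2^K\Delta\le1$,
$$
\sum_{k=k_0}^{K-1}2^{-k}(2^k\Delta)^\kappa\le\Delta\min\Big\{K-k_0,\frac1{2^{\kappa-1}-1}\Big\}\le C\Lambda\Delta.
$$
Together with $2^{-K}\le2(1/T+\Delta)$, this gives $\sqrt{d_q\Gamma/n}\le C\mathcal R$.

We also have $d_q2^{-k_0}/n\le2\mathcal R$. For $k_0<K$ this follows from (7). For $k_0=K$, the left side is at most $2\mathcal R^2$. By Lemmas 4.1 and A.1, the double sum in (3) therefore contributes at most $C\mathcal R$ to $\|\Phi_T\|_q$.

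It remains to bound $R$, which is zero if $k_0=0$. Otherwise $2^{k_0}\le\sqrt{d_q/(n\Delta)}$. Let $r_i=\min\{1,\mathrm{dist}(Z_{t,j},U_i(\sigma_{k_0}(t)))\}$. By (1) and (2), its conditional mean is at most $2^{k_0+1}\Delta\le2\sqrt{d_q\Delta/n}$. The supremum of $|R|$ is at most the sum of the $r_i$ and their conditional means. Hence (T3) gives
$$
\frac1{nT}\Big\|\sup_f|R(f)|\Big\|_q\le C\Big(\sqrt{\frac{d_q\Delta}n}+\frac q{nT}\Big)\le C\mathcal R. \tag{8}
$$

Taking $q=2$ proves the bound in expectation. Taking $q=\max\{2,\log(1/\delta)\}$ and applying Markov's inequality proves the tail bound. $\square$

## Appendix B. Proof of Theorem 2

We use the following consequence of Hölder's inequality. If $X$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables with total variance $\sigma^2$, then $\mathbb EX^4\le3\sigma^4+\sigma^2$, and so
$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\tfrac12\min\{\sigma,\sigma^2\}. \tag{9}
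$$

Fix positive integers $K,b,m$ with $m2^K\le T$, and let $\mu=16^{-K}$. Group the domains into *ticks* of $m$ domains, and the ticks into *epochs* of $2^K$ ticks. Number the ticks of the complete epochs $s=0,1,\dots$.

A *node* of level $\ell\in\{1,\dots,K\}$ is a dyadic interval $I$ of $2^\ell$ ticks within an epoch. Its first and second halves are $I^-$ and $I^+$. Let $I_\ell(s)$ be the level-$\ell$ node containing $s$.

### B.1 The class

A *strategy* $\omega$ assigns to every node $I$ of level $\ell$ and every *copy* $i\in\{1,\dots,b\}$ a table $\omega_{I,i}:\{0,1\}^{K-\ell}\to\{0,1\}$. It defines a vector $a=a(\omega,s,i)\in\{0,1\}^K$ from the top level down, by
$$
a_\ell=\omega_{I_\ell(s),i}(a_{\ell+1},\dots,a_K).
$$
Let $\omega|_s$ be the restriction of $\omega$ to the nodes that end before tick $s$.

An *instance* is a tuple $\xi=(s,\tau,i,v)$, where $\tau$ is a possible value of $\omega|_s$ and $v\in\{0,1\}^K$. Define
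$$
\chi_\omega(s,\tau,i,v)=\begin{cases}(-1)^{\langle v,\,a(\omega,s,i)\rangle}&\text{if }\omega|_s=\tau,\\ 1&\text{otherwise.}\end{cases}
$$

**Lemma B.1.** The class $\{\chi_\omega\}$ has VC dimension at most $bK+1$.

*Proof.* In a shattered set, take an instance $(s,\tau,i,v)$ with the largest $s$. Every $\omega$ that labels it $-1$ has $\omega|_s=\tau$, and this determines $\omega|_{s'}$ for all $s'\le s$.

A node containing $s'\le s$ either ends before $s$ or contains $s$. The nodes of the second kind are the top ones on the path to $s'$. Hence $a(\omega,s',i')$ is determined by $\tau$ and $a(\omega,s,i')$. These strategies therefore realize at most $2^{bK}$ labelings of the other instances, so there are at most $bK$ other instances. $\square$

Give each instance its own coordinate in a Euclidean space, and let $c_\xi=\sqrt2\,e_\xi$. Distinct centers are at distance $2$. Put
$$
h_\omega(x)=\sum_\xi\chi_\omega(\xi)\,(1-\|x-c_\xi\|)_+,\qquad f_\omega(x,y)=\frac{1-yh_\omega(x)}2.
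$$
The open unit balls around the centers are disjoint, so $h_\omega$ is $1$-Lipschitz with values in $[-1,1]$. It follows that $f_\omega$ is $1$-Lipschitz on pairs with $y\in\{\pm1\}$. At each point, $f_\omega$ depends on $\omega$ through at most one value $\chi_\omega(\xi)$. The pseudo-dimension is therefore at most $bK+1$.

### B.2 The domains

Every sample has an independent *seed*, consisting of four independent parts:

- a *slot*, equal to each of $0,\dots,2^K-1$ with probability $\mu$, and empty otherwise;
- a uniform copy $i$;
- a uniform vector $v\in\{0,1\}^K$;
- a uniform label $y$.

The feature $x$ is the current position of the triple (slot, $i$, $v$). Initially all triples are at the origin, and those with an empty slot stay there.

The environment builds a strategy $\hat\omega$, fixing the tables of each node when that node ends. During tick $s$, each triple with slot $s\bmod2^K$ moves to $c_{(s,\hat\omega|_s,i,v)}$ in $m$ equal steps along a segment. The other triples stay in place. Nothing moves after the last complete epoch. Coupling consecutive domains through the seed gives
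$$
W_p(P_t,P_{t+1})\le2\mu^{1/p}/m. \tag{10}
$$
Labels are uniform and independent of features, so $P_tf_\omega=1/2$.

A sample *belongs to* $(I,i)$ if it is drawn during $I^+$, has copy $i$, and has slot $s\bmod2^K$ for some $s\in I^-$. Its feature is then $c_{(s,\hat\omega|_s,i,v)}$. Each sample belongs to at most one pair, because $I$ must be the smallest node containing both $s$ and the current tick.

Let $I$ have level $\ell$. For $\alpha\in\{0,1\}^{K-\ell}$ and $\beta\in\{0,1\}$, define
$$
S_{I,i}(\beta,\alpha)=\sum_{\text{samples belonging to }(I,i)}y\,(-1)^{\langle v,a\rangle}.
$$
In each summand, $(a_\ell,\dots,a_K)=(\beta,\alpha)$. The lower coordinates of $a$ are computed from the tables $\hat\omega_{I_{\ell'}(s),i}$ with $\ell'<\ell$, where $s\in I^-$ corresponds to the sample's slot. These nodes lie in $I^-$, so their tables are already fixed. When $I$ ends, the environment sets
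$$
\hat\omega_{I,i}(\alpha)=\arg\max_\beta S_{I,i}(\beta,\alpha),
$$
breaking ties toward $0$. This defines an adaptive domain sequence.

### B.3 The expected score

Call $\sum_{t,j}y_{t,j}h_{\hat\omega}(x_{t,j})$ the *score*. Then $\Phi_T\ge\text{score}/(2nT)$. The labels of samples that belong to no pair affect neither $\hat\omega$ nor any feature. These samples contribute zero in expectation.

Condition on all slots and copies, and let $N_{I,i}$ be the number of samples belonging to $(I,i)$. Fix $\alpha$, and condition further on $(v,y)$ for all other samples. This fixes the tables inside $I^-$.

For each sample belonging to $(I,i)$, the two vectors $a$ corresponding to $\beta=0$ and $\beta=1$ are distinct. Since $v$ and $y$ are uniform, the two resulting signs are independent and uniform. Thus $S_{I,i}(0,\alpha)$ and $S_{I,i}(1,\alpha)$ are independent simple random walks with $N_{I,i}$ steps. This pair of walks is independent of the values $(v,y)$ of the other samples.

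Let $Y_{I,i}(\alpha)$ be the total score of the samples belonging to pairs $(I',i)$ with $I'\subseteq I$, when the coordinates above level $\ell$ are set to $\alpha$ and the rest are computed from $\hat\omega$. Set $Y=0$ for single ticks. With $\hat\beta=\hat\omega_{I,i}(\alpha)$,
$$
Y_{I,i}(\alpha)=\max_\beta S_{I,i}(\beta,\alpha)+Y_{I^-,i}(\hat\beta,\alpha)+Y_{I^+,i}(\hat\beta,\alpha).
$$
The functions $Y_{I^\pm,i}$ depend only on samples that do not belong to $(I,i)$, so they are independent of $\hat\beta$. By induction on the level, for every $\alpha$,
$$
\mathbb E[Y_{I,i}(\alpha)\mid\text{slots and copies}]=\sum_{I'\subseteq I}\varphi(N_{I',i}).
$$
Here $\varphi(N)=\mathbb E\max\{S_N,S_N'\}=\frac12\mathbb E|S_N-S_N'|$ for independent simple random walks $S,S'$.

At level $\ell$, the count $N_{I,i}$ is binomial with $nm2^{\ell-1}$ trials and success probability $2^{\ell-1}\mu/b$. Therefore $\mathbb E\varphi(N_{I,i})=\mathbb E|X|$ for a variable $X$ as in (9) with $\sigma^2=4^{\ell-1}nm\mu/(2b)$. If $nm\mu\ge cb$, this expectation is at least $c'2^\ell\sqrt{nm\mu/b}$.

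An epoch has $b2^{K-\ell}$ pairs of level $\ell$, so its expected score is at least $c'K2^K\sqrt{bnm\mu}$. Complete epochs cover at least half of the domains. We conclude that
$$
\mathbb E\,\Phi_T\ge cK\sqrt{\frac{b\mu}{nm}}. \tag{11}
$$

### B.4 Choice of parameters

Let $\theta=\min\{1,n/d\}$ and $\Lambda'=\min\{d,\Lambda\}$. We may assume $\Delta\le\theta$. Otherwise the claimed bound is a constant, and it follows from the case $\Delta=\theta$. Set
$$
K=\lceil\Lambda'/12\rceil,\qquad b=\lfloor(d-1)/K\rfloor,\qquad m=\lceil2\mu^{1/p}/\Delta\rceil.
$$
Then $K\le d-1$ and $d/4\le bK\le d-1$. Lemma B.1 and (10) show that both assumptions hold.

We have $\mu\ge e^{-\Lambda'/4}/16$. Using $\Lambda'\le p/(p-1)$ and $e^{\Lambda'}\le e^L\le4\theta/\Delta$, we obtain
$$
\mu^{1-1/p}\ge c,\qquad \mu\ge c(\Delta/\theta)^{1/4}\ge c\Delta.
$$
Consequently $m\le C\mu^{1/p}/\Delta$, and
$$
\frac\mu m\ge c\Delta,\qquad nm\mu\ge\frac{2n\mu^2}\Delta\ge\frac{cn}{\theta}\ge cb.
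$$

We next check that an epoch is short enough. If $p\le2$, then $2^K\mu^{1/p}\le2^{-K}\le12/\Lambda'$. If $p>2$, then $\Lambda'\le2$ and $K=1$. In both cases $m2^K\le C_0/(\Lambda'\Delta)$ for a universal constant $C_0$. For $T\ge C_0/(\Lambda'\Delta)$, inequality (11) therefore gives
$$
\mathbb E\,\Phi_T\ge c\sqrt{d\Lambda'\Delta/n}.
$$

For any $T$, we can instead take a stationary uniform distribution on $d$ centers, with uniform labels and all $2^d$ sign patterns. Applying (9) at each center gives $\mathbb E\Phi_T\ge c\min\{1,\sqrt{d/(nT)}\}$. When $T<C_0/(\Lambda'\Delta)$, this already implies the theorem. Otherwise, use whichever example gives the larger bound.

For total variation drift, use the instances themselves as features, with a dummy point in place of the origin, and use the classifiers $\chi_\omega$, set to $1$ at the dummy point. In the $j$-th domain of a tick, put a sample from the moving slot at its new position with probability $j/m$, and at its old position otherwise. The drift is at most $\mu/m\le\Delta$ for the parameters with $p=1$. The score calculation is unchanged. $\square$

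## Appendix C. Proof of Theorem 3

We need two more standard inequalities.

**(T4)** Consider $N$ martingales starting at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$. The expected maximum of the absolute values of their endpoints is at most $C(\sigma\sqrt{\log2N}+b\log2N)$. This follows from the martingale Bernstein inequality.

**(T5)** Let a function class have envelope $F\le2$. Suppose that for all finitely supported $Q$ and $0<\eta\le1$, it has an $\eta\|F\|_{L^2(Q)}$-cover in $L^2(Q)$ of log-size $O(d\log(e/\eta))$. Suppose also that every member has $L^2(P)$ norm at most $\sqrt\varepsilon\,\|F\|_{L^2(P)}$, where $0<\varepsilon\le1$. Then the expected supremum of the absolute centered sum over $M$ i.i.d. samples from $P$ is at most
$$
C\Big(\sqrt{dM\varepsilon\,PF^2\log(e/\varepsilon)}+d\log(e/\varepsilon)\Big)
$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1).

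Since $W_1\le W_p$, we may take $p=1$. Use Appendix A with $q=2$ and the scales chosen in A.3. By (8), and by Lemma A.1 applied to level $K$ alone, the remainder and the top level contribute at most $C(\sqrt{d/(nT)}+\sqrt{d\Delta/n})$.

It remains to treat the levels $k_0\le k<K$. We may assume $k_0<K$, so (7) holds and there are at most $CL$ such levels. Put
$$
\lambda=\log(eL),\qquad \varepsilon=(eL)^{-2},\qquad g=\lceil2\log_2(eL)\rceil.
$$

### C.1 Cells

For an interval $A$ of level $k$, the pairs $(z,z')$ in its block share a law $\gamma_A$, which is $\mathcal G_{\min A-1}$-measurable. With $r=\min\{1,\mathrm{dist}(z,z')\}$, we have $\gamma_Ar\le2^{k+1}\Delta$. Let $\nu_A$ be the law of a uniformly chosen endpoint of a pair drawn from the normalized measure $r\,d\gamma_A$. For $\psi=f-f'$,
$$
\gamma_A(\partial_k\psi)^2\le4(\gamma_Ar)\,\|\psi\|_{L^1(\nu_A)}. \tag{12}
$$
The same inequality holds for any other law on pairs, with its corresponding endpoint measure.

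The symmetric differences of subgraphs of members of $\mathcal F$ have VC dimension $O(d)$. Their measures under $\nu_A\otimes\mathrm{Leb}[0,1]$ are the distances $\|f-f'\|_{L^1(\nu_A)}$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there is a set $S_A$ of at most $Cd\varepsilon^{-2}$ points meeting every such difference of measure greater than $\varepsilon$. We choose $S_A$ to be $\mathcal G_{\min A-1}$-measurable, for instance by rejection sampling with independent randomness added to $\mathcal G_{-1}$.

Partition $\mathcal F$ into *$A$-cells* according to the trace of the subgraph on $S_A$. Let $\pi_Af$ be a fixed representative of the cell of $f$. Then
$$
\|f-\pi_Af\|_{L^1(\nu_A)}\le\varepsilon.
$$
If $B(A)$ is empty or $\gamma_Ar=0$, then $G_A=0$ and we use the trivial partition.

For a time $u$, the *$u$-cells* are the cells of the common refinement of these partitions over $A_k(u)$, $k_0\le k<K$. They are $\mathcal G_{u-1}$-measurable. By Sauer's lemma, their number is at most $N=(CL\varepsilon^{-2})^d$, and $\log2N\le Cd\lambda$.

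### C.2 Predictable representatives

Let $A$ have level $k$ with $k+g<K$. The *context* of $f$ at $A$ is the tuple of its cells for the intervals containing $A$ at levels $k+g,k+2g,\dots$ below $K$.

For $u\in A$ and a given context, select an $A$-cell containing the largest number of $u$-cells with that context. Let $\hat f_{k,u}$ be its representative. This function is $\mathcal G_{u-1}$-measurable and depends on $f$ only through its context. For $k+g\ge K$, put $\hat f_{k,u}=0$.

Fix $f$ and $u$, and call $k$ a *mistake* if $\hat f_{k,u}\ne\pi_{A_k(u)}f$. Descend through the levels in one residue class modulo $g$, keeping the $u$-cells that agree with $f$ on the levels visited. Below the first level, each mistake at least halves their number, and the $u$-cell of $f$ always remains. The total number of mistakes is therefore at most
$$
g(1+\log_2N)\le Cd\lambda^2. \tag{13}
$$

By linearity,
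$$
G_A(f)=G_A(f-\pi_Af)+2^{-k}\sum_{u\in A}G_A(\pi_Af-\hat f_{k,u})+G_A\Big(2^{-k}\sum_{u\in A}\hat f_{k,u}\Big). \tag{14}
$$
We bound the contribution of each term to $\mathbb E\Phi_T$.

### C.3 The three contributions

**First term.** Condition on $\mathcal G_{\min A-1}$. Apply (T5) to the functions $\partial_k(f-f')$ with $\|f-f'\|_{L^1(\nu_A)}\le\varepsilon$, using the envelope $F=2\sqrt r$. Its hypotheses follow from (12) and (T1). We obtain
$$
\mathbb E\sup_f|G_A(f-\pi_Af)|\le C\big(2^k\sqrt{d\lambda\varepsilon n\Delta}+d\lambda\big).
$$
There are at most $2T2^{-k}$ nonempty blocks of level $k$. Summing, dividing by $nT$ and using (7), the contribution is at most
$$
C\Big(L\sqrt{d\lambda\varepsilon\Delta/n}+d\lambda2^{-k_0}/n\Big)\le Cd\lambda\sqrt{\Delta/n}.
$$

**Second term.** Its sum over all intervals is
$$
\sum_u\ \sum_{k=k_0}^{K-1}2^{-k}G_{A_k(u)}\big(\pi_{A_k(u)}f-\hat f_{k,u}\big).
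$$
Fix $u$ and condition on $\mathcal G_{u-1}$. The inner sum depends on $f$ only through its $u$-cell. For each cell, (I) makes it a sum of independent centered variables bounded by $C2^{-k_0}$.

Only mistake levels contribute. By (4) and (5), the total variance is at most $Cn\Delta$ times their number, which is at most $Cd\lambda^2n\Delta$ by (13). By (T4) and (7), the expected supremum of the inner sum in absolute value is at most
$$
C\big(\sqrt{d\lambda^2n\Delta\cdot d\lambda}+2^{-k_0}d\lambda\big)\le Cd\lambda^{3/2}\sqrt{n\Delta}.
$$
Summing over at most $2T$ values of $u$ and dividing by $nT$ gives $Cd\lambda^{3/2}\sqrt{\Delta/n}$.

**Third term.** It vanishes when $k+g\ge K$. Otherwise, fix an interval $A^*$ of level $k+g$. All level-$k$ intervals $A\subset A^*$ share the same set of at most $N$ contexts, and this set is $\mathcal G_{\min A^*-1}$-measurable.

Fix a context. The function $\bar f_A=2^{-k}\sum_{u\in A}\hat f_{k,u}$ is $1$-Lipschitz, takes values in $[0,1]$, and is $\mathcal G_{\max A-1}$-measurable. The block $B(A)$ starts at round $\max A$. Hence $\sum_{A\subset A^*}G_A(\bar f_A)$ is a martingale sum with at most $n2^{k+g}$ increments. Each increment is bounded by $2$ and has conditional variance at most $2^{k+1}\Delta$.

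By (T4), the expected maximum over contexts of its absolute value is at most $C(2^k\sqrt{2^gn\Delta d\lambda}+d\lambda)$. At most $3T2^{-k-g}$ intervals $A^*$ contribute. Summing over $k$ and using $2^g\ge L^2$ and (7), the contribution is at most
$$
C\Big(L\sqrt{2^{-g}d\lambda\Delta/n}+d\lambda2^{-k_0}/n\Big)\le Cd\lambda\sqrt{\Delta/n}.
$$

Adding the three contributions in (14) proves the theorem. $\square$

## Appendix D. Proof of Corollary 5.1

For every $f$, the empirical risk differs from $P_{T+1}f$ by at most $\mathrm{disc}_T+\Phi_T$. The excess risk of $\hat f$ is at most twice this quantity. Part (a) now follows from Theorem 1.

For part (b), use the construction of Appendix B with $d-1$ in place of $d$. This changes the rate only by a constant factor. Take $T$ large. Let $\eta\in(0,1]$ be the expected score of one epoch divided by the number of samples in it. By B.3 and B.4, $\eta$ does not depend on $T$ and is at least $c\min\{1,\sqrt{d\min\{d,\Lambda\}\Delta/n}\}$.

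The empty slot has mass at least $7/8$. Move mass $\eta/2$ from it to a new, permanently fixed center $c_*$ on a new coordinate axis, and give this mass the label $+1$. Add the predictor $h_*(x)=(1-\|x-c_*\|)_+$ to the class. Adding one function raises the pseudo-dimension by at most one, and the drift bound (10) still holds. On every domain, $h_*$ has risk $1/2-\eta/4$, while every $h_\omega$ has risk $1/2$.

The scores of samples that belong to a pair, summed within each epoch, are bounded and i.i.d. across epochs. The other samples contribute a centered sum with variance at most $nT$. By Chebyshev's inequality, the empirical risk of $h_{\hat\omega}$ converges in probability to $1/2-\eta/2$. The empirical risk of $h_*$ converges in probability to $1/2-\eta/4$.

For large $T$, with probability at least $0.9$, no empirical risk minimizer selects $h_*$. On this event every minimizer has excess target risk $\eta/4$. $\square$
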